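# Copula density estimation with uniform marginals: the price in local adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several nonparametric copula density estimators are built so that their own marginals are uniform. In every $L^p$-norm this costs at most a constant factor. We show that it costs a power of the sample size if the estimator is to adapt to local smoothness. We consider bounded continuous bivariate copula densities, isotropic pointwise Hölder conditions and sample size $n$, and put $N=n/\log n$.

For a fixed exponent $s$ and a Hölder constant that varies from point to point, keeping the marginals within $\eta\in[0,1]$ of uniform inflates the optimal locally weighted sup-norm risk by a factor of exact order $\max(\eta,N^{-s/(3s+2)})^{-s/(2s+2)}$. A nonnegative rank-based estimator attains this order. Further, within a Hölder ball of order $s$, a possibly signed estimator with uniform marginals can keep the usual rate and also adapt to points of smoothness $t>s$ if and only if $s\le t^2/(3t+1)$. In particular, no estimator with uniform marginals is pointwise adaptive over an interval of exponents.

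AMS Classification: 62G07, 62G20, 62H05

Keywords and Phrases: copula estimation, marginal distributions, spatial adaptation, minimax lower bound, ranks, checkerboard copula

## 1 Introduction

A copula density has uniform marginals, and it is natural to ask the same of its estimators. Kiwitt and Neumeyer (2008) obtain this property by fixing the marginal coefficients of a cosine series, and present it as the main advantage of their method. Ngounou Bakam and Pommeret (2020) proceed similarly with Legendre polynomials. Qu and Yin (2012) and Kauermann, Schellhase and Ruppert (2013) impose the property as a linear constraint, and Nagler (2018) approaches it by iterative renormalization.

Kiwitt and Neumeyer (2008) also propose to threshold their coefficients. They refer to wavelet shrinkage [Donoho, Johnstone, Kerkyacharian and Picard (1995)], a method valued for adapting to local smoothness. This raises the question treated here: *can an estimator have uniform marginals and be locally adaptive?*

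Without the constraint, local adaptation is well understood; see Lepski, Mammen and Spokoiny (1997). Our criterion, the supremum of the error divided by the local rate, follows Gach, Nickl and Spokoiny (2013). Pointwise adaptation costs a logarithmic factor [Lepski (1990), Brown and Low (1996)], and so does the conflict between global and pointwise optimality studied by Cai, Low and Zhao (2007). For copula densities, global rates of wavelet estimators were derived by Genest, Masiello and Tribouley (2009) and Autin, Le Pennec and Tribouley (2010). We know of no earlier result in which the marginal constraint changes a rate of convergence.

We give two sharp answers, both for bounded continuous bivariate densities and isotropic Hölder conditions. Firstly, let the exponent $s$ be fixed, and let the local Hölder constant $L(x)\ge1$ be unknown. An unconstrained estimator has error $L(x)^{1/(s+1)}N^{-s/(2s+2)}$ at all points simultaneously. For estimators with uniform marginals the best bound of this form is

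$$L(x)^{1/(s+1)}N^{-s/(3s+2)}.$$

If the marginals may deviate by $\eta$, where $N^{-s/(3s+2)}\le\eta\le1$, the best bound is the unconstrained one with $N$ replaced by $\eta N$.

Secondly, let the constant be fixed, and let the local exponent be either $s$ or $t>s$. Adaptation with uniform marginals, negative values being allowed, is possible exactly when $s\le t^2/(3t+1)$. Thus it is close exponents, rather than distant ones, that cause the difficulty.

The reason is as follows. A narrow peak that is visible in the data must be balanced by a deficit elsewhere on the same vertical lines. That deficit can be too shallow to be located. An estimator with uniform marginals has to put it somewhere, and risks putting it where the density is flat. The mechanism is related to the nonexistence of adaptive confidence intervals [Low (1997)].

Section 2 constructs a rank-based checkerboard estimator and gives an oracle inequality. Section 3 states the main results, and section 4 tabulates the size of the loss. Section 5 discusses consequences for existing procedures. The proofs are collected in the appendix.

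## 2 A locally adaptive checkerboard estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be iid with continuous marginal distribution functions $F_X,F_Y$. Let $\gamma$ be the density of $(U_i,V_i)=(F_X(X_i),F_Y(Y_i))$. We fix $B\ge2$ and assume that $\gamma$ belongs to the class $\mathcal C$ of continuous copula densities on $[0,1]^2$ bounded by $B$.

Throughout, $N=n/\log n$, $\|\cdot\|$ is the maximum norm on $\mathbb R^2$, and $|R|$ is the Lebesgue measure of $R$. Dyadic intervals are open on the left, except those starting at $0$.

Let $\hat U_i,\hat V_i$ be the ranks divided by $n$. The empirical checkerboard copula $\nu$ [Carley and Taylor (2002)] spreads mass $1/n$ uniformly over each of the squares $(\hat U_i-\frac1n,\hat U_i]\times(\hat V_i-\frac1n,\hat V_i]$. It has uniform marginals.

Fix a degree $q\in\mathbb N_0$, a threshold $\Lambda>0$ and a mesh $w=2^{-j}\in[N^{-1/2},1]$. Put

$$\epsilon=\frac1{Nw^2},\qquad \mu(R)=(1-\epsilon)\nu(R)+\epsilon|R|.$$

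We call the dyadic squares of side $w$ *cells*. Let $Q$ be a dyadic square of side $\ell\ge w$. A function $f:Q\to[0,\infty)$ that is constant on cells is a *fit* on $Q$ if

- **(a)** $|f-p|\le\Lambda w/\ell$ on $Q$ for some polynomial $p$ of total degree at most $q$;
- **(b)** $|\int_Sf-\mu(S)|\le\Lambda w|S|^{1/2}$ for every dyadic square $S\subset Q$ of side at least $w$;
- **(c)** $\int_Rf=\mu(R)$ for every row and every column $R$ of cells of $Q$.

Every cell $Q$ admits a fit, namely the constant $\mu(Q)/w^2$. Hence the maximal dyadic squares that admit a fit form a partition of $[0,1]^2$. We choose one fit on each of them, by any rule depending only on the ranks, and call the resulting function $\hat\gamma_w$. By (c), $\hat\gamma_w$ is a copula density.

Conditions (a) and (b) are a version of Lepski's method. For comparison we define an unconstrained estimator $\gamma^*$ in the same way, but with $w\in[N^{-1/2},2N^{-1/2})$, with $\mu=\nu$, and without (c).

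Let

$$b_\gamma(x,h)=\min_{\deg p\le q}\ \sup\{|\gamma(y)-p(y)| : y\in[0,1]^2,\ \|y-x\|\le h\}.$$

**Proposition 2.1** *There is $\Lambda_0=\Lambda_0(q,B)$ such that for $\Lambda\ge\Lambda_0$ the following holds with a constant $C=C(q,B,\Lambda)$. For $n\ge3$ and $\gamma\in\mathcal C$, with probability at least $1-n^{-2}$, for all $x\in[0,1]^2$ and $0<h\le1$,*

$$|\hat\gamma_w(x)-\gamma(x)|\le C\Big(b_\gamma(x,h)+\frac1{h\sqrt{\epsilon N}}+\epsilon\Big),\tag{2.1}$$

$$|\gamma^*(x)-\gamma(x)|\le C\Big(b_\gamma(x,h)+\frac1{h\sqrt N}\Big).\tag{2.2}$$

Inequality (2.2) is a rank version of the familiar oracle inequalities for Lepski's method. In (2.1) the sample size is reduced by the factor $\epsilon$, and there is an additional error $\epsilon$.

If the marginals may deviate from uniform by $\eta$, we use

$$\hat\gamma_{w,\eta}=\hat\gamma_w+\max\{-\eta,\min(\eta,\gamma^*-\hat\gamma_w)\}.\tag{2.3}$$

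It lies between $\hat\gamma_w$ and $\gamma^*$ and is therefore nonnegative.

## 3 The price of uniform marginals

For $s>0$ let $L_s(\gamma,x)$ be the smallest $L\ge1$ for which some polynomial $p$ of total degree less than $s$ satisfies

$$|\gamma(y)-p(y)|\le L\|y-x\|^s\quad\text{for all }y\in[0,1]^2.$$

We put $L_s(\gamma,x)=\infty$ if there is no such $L$. The usual local rate is

$$r_s(\gamma,x)=L_s(\gamma,x)^{1/(s+1)}\psi_s,\qquad\text{where }\psi_s=N^{-s/(2s+2)}.$$

An *estimator* is any real function of $x$ and $(U_i,V_i)_{i\le n}$ that is jointly measurable. It may take negative values and may use the true marginal distributions. Let $\mathcal M(\eta)$ be the set of estimators that satisfy, almost surely and for almost all $u$ and $v$,

$$\Big|\int_0^1\hat\gamma(u,v')\,dv'-1\Big|\le\eta,\qquad\Big|\int_0^1\hat\gamma(u',v)\,du'-1\Big|\le\eta.\tag{3.1}$$

We measure local adaptivity by

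$$\mathcal R_s(\hat\gamma)=\sup_{\gamma\in\mathcal C}E_\gamma\Big[\sup_{x\in[0,1]^2}\frac{|\hat\gamma(x)-\gamma(x)|}{r_s(\gamma,x)}\Big],$$

with outer expectation where necessary. For $q\ge s$ the risk $\mathcal R_s(\gamma^*)$ is bounded in $n$; see section A.4.

**Theorem 3.1** *Let $s>0$ and $\epsilon_n=N^{-s/(3s+2)}$. There are positive constants $c,C,n_0$, depending only on $s$ and $B$, such that for $n\ge n_0$ and $0\le\eta\le1$,*

$$c\,\max(\eta,\epsilon_n)^{-s/(2s+2)}\le\inf_{\hat\gamma\in\mathcal M(\eta)}\mathcal R_s(\hat\gamma)\le C\,\max(\eta,\epsilon_n)^{-s/(2s+2)}.\tag{3.2}$$

*The upper bound is attained by a rank-based estimator of the form (2.3), which for $\eta=0$ is a copula density. Moreover, every $\hat\gamma\in\mathcal M(0)$ satisfies*

$$\sup_{\gamma\in\mathcal C}\ \sup_x\frac{E_\gamma|\hat\gamma(x)-\gamma(x)|}{r_s(\gamma,x)}\ge\frac c{\log n}\,\epsilon_n^{-s/(2s+2)}.\tag{3.3}$$

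By (3.3), the loss is not caused by the supremum inside the expectation.

The loss also occurs when all Hölder constants are bounded. Let

$$\mathcal H_s=\{\gamma\in\mathcal C: L_s(\gamma,x)=1\text{ for all }x\}.$$

For $t>s$ put $\psi_{s,t}(\gamma,x)=\psi_t$ if $L_t(\gamma,x)=1$, and $\psi_{s,t}(\gamma,x)=\psi_s$ otherwise. On $\mathcal H_s$ the estimator $\gamma^*$ with $q\ge t$ attains this rate for all $s<t$.

**Theorem 3.2** *Let $0<s<t$.*

*(i) If $s\le t^2/(3t+1)$, there is a rank-based estimator $\check\gamma\in\mathcal M(0)$, possibly taking negative values, such that*

$$\limsup_{n\to\infty}\ \sup_{\gamma\in\mathcal H_s}E_\gamma\Big[\sup_x\frac{|\check\gamma(x)-\gamma(x)|}{\psi_{s,t}(\gamma,x)}\Big]<\infty.$$

*(ii) If $s>t^2/(3t+1)$, there is $c>0$ such that, for all large $n$, every $\hat\gamma\in\mathcal M(0)$ satisfies*

$$\sup_{\gamma\in\mathcal H_s}\ \sup_x\frac{E_\gamma|\hat\gamma(x)-\gamma(x)|}{\psi_{s,t}(\gamma,x)}\ge n^c.$$

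Since $t^2/(3t+1)<t$, part (ii) applies whenever $s$ is close enough to $t$. This gives the following.

**Corollary 3.3** *Let $0<s_1<s_2$. There is $c>0$ such that, for all large $n$, every $\hat\gamma\in\mathcal M(0)$ satisfies*

$$\sup_{s_1\le s\le s_2}\ \sup\big\{\psi_s^{-1}E_\gamma|\hat\gamma(x)-\gamma(x)| : \gamma\in\mathcal C,\ x\in[0,1]^2,\ L_s(\gamma,x)=1\big\}\ge n^c.$$

*For $\gamma^*$ with $q\ge s_2$ the same quantity is bounded.*

**Remark 3.4** *The lower bounds are proved under weaker assumptions than stated. Only the first inequality in (3.1) is used. It need only hold, for almost all $u$, with probability at least $3/4$ under each $\gamma\in\mathcal C$. The estimator may also use auxiliary random variables that are independent of the sample and whose law does not depend on $\gamma$. In Theorem 3.2(ii) the tolerance $\eta=\psi_t$ may be allowed.*

*In particular, if $\mathcal R_s(\hat\gamma)$ is bounded in $n$, the marginals of $\hat\gamma$ cannot converge to $1$ in essential sup-norm, in probability uniformly over $\mathcal C$.*

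## 4 Size of the loss

Table 1 lists the exponents in Theorem 3.1 for $\eta=0$. Its last row gives the smallest $t$ to which Theorem 3.2(i) applies, namely $(3s+\sqrt{9s^2+4s})/2$.

| | $s=1/2$ | $s=1$ | $s=2$ | $s\to\infty$ |
|---|---|---|---|---|
| no constraint: $s/(2s+2)$ | 1/6 | 1/4 | 1/3 | 1/2 |
| uniform marginals: $s/(3s+2)$ | 1/7 | 1/5 | 1/4 | 1/3 |
| difference | 1/42 | 1/20 | 1/12 | 1/6 |
| smallest $t$ | 1.78 | 3.30 | 6.32 | $\infty$ |

Table 1: Exponents of $1/N$ in the best error bound proportional to $L_s(\gamma,x)^{1/(s+1)}$, and the threshold in Theorem 3.2.

For example, an estimator with uniform marginals that has the usual rate on $\mathcal H_1$ can adapt to points of smoothness $4$. It cannot adapt to points of smoothness $2$ or $3$. These are asymptotic worst-case statements, and we make no claim about small sample performance.

## 5 Further applications

**Series estimators and renormalization.** The cosine series estimator of Kiwitt and Neumeyer (2008) and its threshold version belong to $\mathcal M(0)$. The lower bounds therefore apply to them for all data-driven truncation points and thresholds, and to any other basis used with the same marginal constraint. They also apply to the output of any renormalization that achieves (3.1). So no such procedure can in general preserve the local adaptivity of the estimator it starts from.

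**Global losses.** Let $M_1,M_2$ denote integration over the first and second variable. The estimator $1+(\mathrm{id}-M_1)(\mathrm{id}-M_2)\hat\gamma$ has uniform marginals, and its error is $(\mathrm{id}-M_1)(\mathrm{id}-M_2)(\hat\gamma-\gamma)$. For $1\le p\le\infty$ the $L^p$-norm of this error is at most $4\|\hat\gamma-\gamma\|_p$. Rates in these norms thus cannot reveal the price.

**Joint densities with pre-estimated marginals.** Spiegelman and Park (2003), Hall and Neumeyer (2006) and Kiwitt and Neumeyer (2008, section 5) combine a bivariate density estimator with marginal estimators that come from a parametric model or from extra unpaired data. Consider densities on the unit square, and require the first marginal of the joint estimator to equal such an estimator $\hat f_X$. Suppose that $\sup|\hat f_X-1|\le\eta\le1$ with probability at least $3/4$ when $X$ is uniform. By Remark 3.4, the lower bound in (3.2) applies. The more accurate the marginal estimator that is reproduced, the larger this bound, until $\eta$ reaches $\epsilon_n$.

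**Open cases.** We have not determined the rates in more than two dimensions. We also do not know whether the estimator in Theorem 3.2(i) can be chosen nonnegative.

## A Proofs

Constants $c,C$ may change from line to line. They do not depend on $n$, $\gamma$, $x$, $w$ or $\eta$. We write $P$ for the law of $(U_i,V_i)$ and $P_n$ for its empirical measure.

### A.1 Preliminaries on ranks

Let $G$ be the piecewise linear increasing bijection of $[0,1]$ with $G(k/n)=U_{(k)}$ for $1\le k<n$. Define $H$ in the same way from the $V_i$. For a rectangle $R=I\times J$ put $\tilde R=G(I)\times H(J)$.

An observation whose rank square is contained in $R$, or is disjoint from $R$, contributes equally to $\nu(R)$ and $P_n(\tilde R)$. There are at most four other observations. Hence $|\nu(R)-P_n(\tilde R)|\le4/n$.

By Bernstein's inequality and a union bound, there is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which

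$$|P_n(R)-P(R)|\le C\big(\sqrt{P(R)/N}+1/N\big)$$

for all rectangles with corners on the grid of mesh $1/n$. Every rectangle lies between two grid rectangles whose $P$-masses differ by at most $4/n$, so the bound extends to all rectangles. Thus, on $\Omega_n$,

$$|\nu(R)-P(\tilde R)|\le C\big(\sqrt{P(\tilde R)/N}+1/N\big)\quad\text{for all rectangles }R.\tag{A.1}$$

For $J=[0,1]$ we have $\nu(R)=|I|$ and $P(\tilde R)=|G(I)|$. So (A.1) first gives $|G(I)|\le C(|I|+1/N)$, and then

$$\big||G(I)|-|I|\big|\le C\big(\sqrt{|I|/N}+1/N\big),\qquad\sup_u|G(u)-u|\le C_0N^{-1/2}.\tag{A.2}$$

The same holds for $H$. Consequently, if both sides of $R$ are at least $N^{-1/2}$, every rectangle $R'\subset R$ satisfies, on $\Omega_n$,

$$|\tilde R'|\le C|R|,\qquad\big||\tilde R'|-|R'|\big|+|\nu(R')-P(\tilde R')|\le C\sqrt{|R|/N}.\tag{A.3}$$

### A.2 Proof of Proposition 2.1

We work on $\Omega_n$. By (A.3), $\mu(S)\le Cw^2$ for every cell $S$. Hence (b) shows that both estimators are bounded by a constant.

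Put $C_1=1+C_0$. Let $\tau_0>0$ be a small constant, depending only on $q$. Suppose that $x$ lies in a dyadic square $Q$ of side $\ell$, and that

$$\tau:=w/\ell\in[\epsilon,\tau_0],\qquad b_\gamma(x,C_1\ell)\le\tau.\tag{A.4}$$

**I. The square $Q$ admits a fit $f$ with $|f(x)-\gamma(x)|\le C\tau$.** The constants in this step do not depend on $\Lambda$.

Let $p$ attain $b_\gamma(x,C_1\ell)$. The rectangle $K=\{y\in[0,1]^2:\|y-x\|\le C_1\ell\}$ contains $Q$ and $\tilde Q$. On $K$ we have $|p|\le B+1$, and therefore $|\nabla p|\le C/\ell$ by the equivalence of norms on polynomials.

Define $g=P(\tilde S)/w^2$ on each cell $S\subset Q$. Points of $S$ and $\tilde S$ are at distance at most $Cw$. Also, by (A.2),

$$\big||\tilde S|/w^2-1\big|\le C(Nw)^{-1/2}=C\sqrt{\epsilon w}\le C\tau.$$

It follows that

$$|g-p|\le C\tau,\qquad0\le g\le C\quad\text{on }Q.$$

We write $\bar g_R$ for the mean of $g$ over $R$, and put $\bar\nu_R=\nu(R)/|R|$ and $\bar\mu_R=\mu(R)/|R|$. The polynomial $p+C\tau$ is nonnegative on $Q$, so its supremum there is at most a constant times its mean. This gives

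$$\sup_Qg\le C(\bar g_Q+\tau).\tag{A.5}$$

Let $R$ be a row or column of cells of $Q$. Then $\int_Rg=P(\tilde R)$ and $N|R|=1/(\epsilon\tau)$. By (A.1), for $\tau_0$ small,

$$|\bar\nu_R-\bar g_R|\le C\big(\sqrt{\bar g_R\epsilon\tau}+\epsilon\tau\big)\le C_2\tau\bar g_R+\epsilon/2.$$

Put $\theta=(C_2+2)\tau$, which is at most $1$ for $\tau_0$ small. Define the deficit $d_R=\bar\mu_R-(1-\theta)\bar g_R$. From $\bar\mu_R=(1-\epsilon)\bar\nu_R+\epsilon$ and $\epsilon\le\tau$ we obtain

$$\tau\bar g_R+\epsilon/2\le d_R\le C(\tau\bar g_R+\epsilon).\tag{A.6}$$

The column deficits and the row deficits have the same mean $d_Q$, and $d_Q\ge\tau\bar g_Q+\epsilon/2$. On the cell in column $R$ and row $R'$ set

$$f=(1-\theta)g+d_Rd_{R'}/d_Q.$$

Shrinking and then adding a product is the rounding device of Altschuler, Weed and Rigollet (2017). The function $f$ is nonnegative and satisfies (c).

We need to bound the product in sup-norm. First,

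$$\bar g_R\bar g_{R'}\le C\bar g_Q.$$

Indeed, if $\bar g_Q\ge\tau$, then $\bar g_R\le C\bar g_Q$ by (A.5), and $\bar g_{R'}\le C$. If $\bar g_Q<\tau$, then $\bar g_{R'}\le C\tau$ by (A.5), and $\bar g_R\le\bar g_Q/\tau$ because $Q$ has $1/\tau$ columns. Now (A.6) yields

$$\frac{d_Rd_{R'}}{d_Q}\le C\,\frac{\tau^2\bar g_R\bar g_{R'}+\epsilon(\tau\bar g_R+\tau\bar g_{R'}+\epsilon)}{\tau\bar g_Q+\epsilon}\le C\tau.$$

Hence $|f-g|\le C\tau$ and $|f-p|\le C\tau$ on $Q$. In particular, $|f(x)-\gamma(x)|\le C\tau$.

Finally, for a dyadic square $S\subset Q$ of side $a\ge w$, (A.3) gives

$$\Big|\int_Sf-\mu(S)\Big|\le C\big(\tau a^2+aN^{-1/2}+\epsilon a^2\big)\le Cwa.$$

So (a) and (b) hold once $\Lambda\ge\Lambda_0$.

**II. Under (A.4), $|\hat\gamma_w(x)-\gamma(x)|\le C\tau$.** By step I, the square of the partition that contains $x$ contains $Q$. Let $f'$ be the chosen fit on it, with polynomial $p'$. Then $|f'-p'|\le\Lambda\tau$ on $Q$.

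Fix $k$ with $2^k>q$, and assume $\tau_0\le2^{-k}$. Divide $Q$ into $4^k$ equal squares, which have side at least $w$. By (b) for $f$ and $f'$, the mean of $p-p'$ over each of them is at most $C\tau$ in absolute value.

These means determine a polynomial of degree at most $q$. Indeed, if they all vanish, its double antiderivative from the corner of $Q$ vanishes on a $(2^k+1)\times(2^k+1)$ grid, and has degree at most $q+1$ in each variable. By the equivalence of norms, $|p-p'|\le C\tau$ on $Q$. Hence $|f'(x)-f(x)|\le C\tau$.

**III. Conclusion.** Let $\beta=b_\gamma(x,h)+w/h+\epsilon$, and note that $w=(\epsilon N)^{-1/2}$. If $2C_1\beta>\tau_0$, then (2.1) follows from boundedness. Otherwise choose a dyadic $\ell$ with $C_1\beta\le w/\ell<2C_1\beta$. Then $C_1\ell\le h$, so (A.4) holds, and step II gives (2.1).

For $\gamma^*$ we drop the condition $\tau\ge\epsilon$ in (A.4). In step I we let $f$ be the mean of $\gamma$ on each cell. Then $|f-p|\le C\tau$. For a dyadic square $S$ of side $a\ge w$, (A.2) and (A.3) give

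$$|\nu(S)-P(S)|\le CaN^{-1/2}+B|S\triangle\tilde S|\le Cwa.$$

So $f$ satisfies (a) and (b). Steps II and III, with $\beta=b_\gamma(x,h)+w/h$, give (2.2). □

### A.3 A lemma for the lower bounds

Fix smooth functions $\phi,\chi$ supported in $[-1,1]$ such that

- $|\phi|\le1$, $\phi=1$ on $[-\frac14,\frac14]$ and $\int\phi=0$;
- $0\le\chi\le1$, $\chi(0)=1$ and $\int\chi=1$.

Let the parameters $A,D,\rho,w$ satisfy

$$0<D\le A\le\tfrac12,\qquad\tfrac1n\le\rho\le\tfrac1{32},\qquad0<w\le D/(32A).\tag{A.7}$$

Put $m=\lfloor1/(16\rho)\rfloor$ and $\ell=m\rho D/A$. Then $m\ge2$, $\frac1{32}\le m\rho\le\frac1{16}$ and $w\le\ell\le\frac1{16}$.

For $\iota\in\{0,1\}$ and $0\le j\le m+1$ let $z_{j,\iota}=\frac12+\frac\iota4+(2j-1)\rho$. For $\omega\in\{0,1\}^m$ define

$$\gamma_\omega(u,v)=1+\phi\Big(\frac{u-1/2}w\Big)\Big\{g(v)-D\sum_{j=1}^m\chi\Big(\frac{v-z_{j,\omega_j}}\rho\Big)\Big\},\qquad g(v)=A\chi\Big(\frac{v-1/4}\ell\Big).$$

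The terms in braces have disjoint supports, up to endpoints, and $\int g=m\rho D$. So $\gamma_\omega\in\mathcal C$ and $\frac12\le\gamma_\omega\le\frac32$. This density has one peak, of height $A$, balanced by $m$ dips of depth $D$. Each dip has two possible positions.

We call $v$ *free* for $\omega$ if $|v-z_{j,\omega_j}|\ge2\rho$ for all $1\le j\le m$. Let $T=[\frac12-\frac w4,\frac12+\frac w4]$, and let $\mathcal F_\omega$ be the set of $x=(u,v)$ with $u\in T$ and $v$ free. For $x\in\mathcal F_\omega$ we have $\gamma_\omega(x)=1+g(v)$. Moreover, for any fixed exponent $a>0$,

$$L_a(\gamma_\omega,x)\le\max\{1,\ D\rho^{-a}+CA\,d(v)^{-a}\},\qquad d(v)=\max\{w,\ |v-\tfrac14|-\ell\}.\tag{A.8}$$

To see this, note that the dips are bounded by $D$ and vanish within distance $\rho$ of $x$. The peak is bounded by $A$ and vanishes within distance $|v-\frac14|-\ell$ of $x$, if this number is positive. Its derivatives of order $k$ are bounded by $C_kAw^{-k}$, so its Hölder constant of order $a$ is also at most $CAw^{-a}$.

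**The posterior.** Give $\omega$ the uniform prior. Because the supports are disjoint, the likelihood is a product of factors that each depend on at most one $\omega_j$. So the $\omega_j$ are conditionally independent given the data.

The log odds of $\omega_j$ equal $\pm\sum_i\log(\gamma_\omega/\gamma_{\omega'})(U_i,V_i)$, where $\omega'$ is $\omega$ with its $j$th entry changed. Under $\gamma_\omega$, each summand is bounded by $2D$ in absolute value and is nonzero with probability at most $12w\rho$. Its mean is a Kullback–Leibler divergence, which is at most $\int(\gamma_\omega-\gamma_{\omega'})^2/\gamma_{\omega'}\le16w\rho D^2$.

Put $\vartheta=Nw\rho D^2$. By Bernstein's inequality there is an absolute constant $C_*$ such that, with probability at least $1-2m/n^2\ge3/4$, all log odds are bounded by $C_*(\vartheta+\sqrt\vartheta+D)\log n$ in absolute value. On this event, both values of every $\omega_j$ have posterior probability at least

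$$\pi_n=\tfrac12n^{-C_*(\vartheta+\sqrt\vartheta+D)}.\tag{A.9}$$

**Lemma A.1** *Assume (A.7). Suppose that, under each $\gamma_\omega$, with probability at least $3/4$, the first inequality in (3.1) holds for almost all $u$, with $\eta\le D/64$. Let $\bar r>0$ be measurable on $[0,1]$, and put*

$$W=\int_0^1\bar r+2\sup_{v\ge7/16}\bar r(v).$$

*Then*

$$\max_\omega\ \sup_{x\in\mathcal F_\omega}E_{\gamma_\omega}\frac{|\hat\gamma(x)-\gamma_\omega(x)|}{\bar r(v)}\ge\frac{\pi_n^2D}{128W}.\tag{A.10}$$

*If $\pi_n^2\ge1/m$, then also*

$$\max_\omega E_{\gamma_\omega}\Big[\sup_{x\in\mathcal F_\omega}\frac{|\hat\gamma(x)-\gamma_\omega(x)|}{\bar r(v)}\Big]\ge\frac D{128W}.\tag{A.11}$$

*Proof.* Define

$$\Delta(v)=|T|^{-1}\int_T|\hat\gamma(u,v)-1-g(v)|\,du.$$

This function does not depend on $\omega$. There is an event $\mathcal E$, determined by the data and of probability at least $1/2$, on which (A.9) applies and the marginal bound holds. On $\mathcal E$,

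$$\int_0^1\Delta\ge\int_0^1g-\eta\ge D/64.\tag{A.12}$$

Let $I_{j,\iota}=[z_{j,\iota},z_{j+1,\iota}]$ for $0\le j\le m$. These intervals lie in $[\frac7{16},1]$, and all points outside them are free for every $\omega$. All points of $I_{j,\iota}$ are free on the event

$$F_{j,\iota}=\big\{\omega_k\ne\iota\text{ for }k\in\{j,j+1\}\cap\{1,\dots,m\}\big\}.$$

On $\mathcal E$, this event has posterior probability at least $\pi_n^2$.

So the Bayes expectation of $\int_{\{v\text{ free}\}}\Delta$ is at least $\pi_n^2D/128$. By Fubini's theorem it is at most $\int\bar r$ times the left side of (A.10). This proves (A.10).

For (A.11), let $Z$ be the essential supremum of $\Delta/\bar r$ over the free $v$, and put $r_0=\sup_{v\ge7/16}\bar r(v)$. The variable $Z$ is a measurable minorant of the supremum in (A.11).

We use the following fact. For at most $m$ independent events $F_j$, each of probability at least $1/m$, and numbers $a_j\ge0$,

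$$E\big[\max_ja_j\mathbf 1_{F_j}\big]\ge\frac1m\Big(1-\frac1m\Big)^{m-1}\sum_ja_j\ge\frac1{3m}\sum_ja_j.$$

To prove it, thin the events to probability exactly $1/m$ and keep only the outcomes in which exactly one occurs.

Split the intervals $I_{j,\iota}$ into four classes according to $\iota$ and the parity of $j$. Each class has at most $m$ members, and its events $F_{j,\iota}$ are conditionally independent given the data. On $F_{j,\iota}$ we have $Z\ge(2\rho r_0)^{-1}\int_{I_{j,\iota}}\Delta$. Hence, on $\mathcal E$, the integral of $\Delta$ over each class is at most $6m\rho r_0E[Z\mid\text{data}]$.

The integral of $\Delta$ over the rest of $[0,1]$ is at most $Z\int\bar r$, for every $\omega$. Since $24m\rho\le2$, we obtain $\int\Delta\le W\,E[Z\mid\text{data}]$ on $\mathcal E$. Together with (A.12) this proves (A.11). □

### A.4 Proof of Theorem 3.1

Put $\sigma=s/(2s+2)$. Note that $\psi_s=N^{-\sigma}=\epsilon_n^{1+\sigma}$.

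**I. Upper bound.** Take $q\ge s$ and $\Lambda=\Lambda_0$. If $L=L_s(\gamma,x)<\infty$, then $b_\gamma(x,h)\le Lh^s$. We apply (2.1) with $h=(w/L)^{1/(s+1)}$, and (2.2) with $w$ replaced by $N^{-1/2}$ in this choice. This gives a constant $C_3\ge1$ such that, on $\Omega_n$ and for all $x$,

$$|\hat\gamma_w-\gamma|\le C_3(\epsilon^{-\sigma}r_s+\epsilon),\qquad|\gamma^*-\gamma|\le C_3r_s.\tag{A.13}$$

Both estimators are always bounded by $N+\Lambda$, and $r_s\ge N^{-1/2}$. So the complement of $\Omega_n$ contributes $O(N^{3/2}n^{-2})$ to the risk. This proves the claims about $\gamma^*$ in section 3.

Let $\epsilon'=\max(\eta/C_3,\epsilon_n)$. For large $n$ we can choose $w$ so that $\epsilon'/4<\epsilon\le\epsilon'$. The estimator (2.3) belongs to $\mathcal M(\eta)$, and

$$|\hat\gamma_{w,\eta}-\gamma|\le2|\gamma^*-\gamma|+(|\hat\gamma_w-\gamma|-\eta)_+.$$

If $\epsilon'=\eta/C_3$, then $C_3\epsilon-\eta\le0$. Otherwise $\epsilon\le\epsilon_n=\epsilon_n^{-\sigma}\psi_s\le\epsilon^{-\sigma}r_s$. In both cases (A.13) gives $|\hat\gamma_{w,\eta}-\gamma|\le C\epsilon^{-\sigma}r_s$ on $\Omega_n$, as required.

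**II. Lower bound.** For $\epsilon\in[\epsilon_n,1]$ and $0<\kappa\le\frac12$ we use section A.3 with

$$A=\tfrac12,\qquad D=\kappa\epsilon,\qquad w=(\epsilon N)^{-1/2},\qquad\rho=w/\epsilon.$$

Then $\vartheta=\kappa^2$, $\ell\le\epsilon$ and $N^{-1/2}\le\rho\le N^{-1/(3s+2)}$. For $\kappa\ge1/\log n$ and large $n$, condition (A.7) holds.

By (A.8), on $\mathcal F_\omega$,

$$r_s(\gamma_\omega,x)\le\bar r(v):=C\psi_s\big\{1+(\epsilon\rho^{-s})^{1/(s+1)}+d(v)^{-2\sigma}\big\}.$$

Since $2\sigma<1$, we have $\int d^{-2\sigma}\le2\ell w^{-2\sigma}+C$. Also $d\ge1/8$ on $[\frac7{16},1]$. Furthermore,

$$\psi_s\le\epsilon^{1+\sigma},\qquad\psi_s(\epsilon\rho^{-s})^{1/(s+1)}=\epsilon^{1+\sigma},\qquad\psi_s\ell w^{-2\sigma}\le\epsilon^{1+\sigma}.$$

Hence $W\le C\epsilon^{1+\sigma}$, and so $D/W\ge c\kappa\epsilon^{-\sigma}$.

Take $\epsilon=\epsilon_n$ and $\kappa=1/\log n$. Then $\pi_n$ is bounded away from zero, and (A.10) gives (3.3).

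Next let $\kappa$ be a small constant, depending on $s$. Since $m\ge N^{1/(3s+2)}/32$, we have $\pi_n^2\ge1/m$ for large $n$. If $\eta\le\kappa/64$, take $\epsilon=\max(64\eta/\kappa,\epsilon_n)$. Then (A.11) gives the lower bound in (3.2).

If $\eta>\kappa/64$, it suffices to show that $\mathcal R_s(\hat\gamma)\ge c$ for every estimator. Take $\epsilon=1$, so that $w=\rho=N^{-1/2}$. Then $L_s(\gamma_\omega,x)\le Cw^{-s}$ and $r_s(\gamma_\omega,x)\le C$ for all $x$. At $x_j=(\frac12,z_{j,1})$ we have $\gamma_\omega(x_j)=1-\kappa\omega_j$.

Whenever (A.9) applies, the events $\{|\hat\gamma(x_j)-\gamma_\omega(x_j)|\ge\kappa/2\}$, $1\le j\le m$, are conditionally independent given the data, and each has posterior probability at least $1/m$. So at least one of them occurs with posterior probability at least $1/2$. This gives $\mathcal R_s(\hat\gamma)\ge c$. □

### A.5 Proof of Theorem 3.2(ii)

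Put

$$\alpha_0=\frac1{2s+2},\qquad\beta_0=\frac{1-\alpha_0}{2t+1}=\alpha_0\,\frac{2s+1}{2t+1}.$$

For $s<t$, direct calculation gives

$$\beta_0<\frac1{2t+2}<\alpha_0,\qquad s\alpha_0<t\beta_0,\tag{A.14}$$

$$t\beta_0\ge s\alpha_0\Big(1+\frac1t\Big)\iff s\le\frac{t^2}{3t+1}.\tag{A.15}$$

Assume $s>t^2/(3t+1)$. By (A.14), (A.15) and continuity, we can choose $\alpha$ slightly below $\alpha_0$ and $\beta$ slightly above $(1-\alpha)/(2t+1)$ such that

$$\beta<\frac1{2t+2}<\alpha,\qquad s\alpha<t\beta<(s+1)\alpha,\qquad t\beta<s\alpha_0+\frac{s\alpha}t.$$

We use section A.3 with

$$w=N^{-\alpha},\qquad\rho=N^{-\beta},\qquad A=\kappa w^s,\qquad D=\rho^t/2,$$

where $\kappa$ is a small constant. For large $n$, condition (A.7) holds and $\rho\ge w$. Both $\vartheta$ and $D$ decay like powers of $N$, so $\pi_n\to1/2$.

The derivatives of $\gamma_\omega-1$ of order $k$ are bounded by $C_kAw^{-k}$. Hence $\gamma_\omega\in\mathcal H_s$ for $\kappa$ small. By (A.8), for $\kappa$ small, we also have $L_t(\gamma_\omega,x)=1$ whenever $x\in\mathcal F_\omega$ and $|v-\frac14|\ge\ell+w^{s/t}$.

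Put $\bar r(v)=\psi_s$ for $|v-\frac14|<\ell+w^{s/t}$, and $\bar r(v)=\psi_t$ otherwise. Then $\psi_{s,t}(\gamma_\omega,x)\le\bar r(v)$ on $\mathcal F_\omega$. For large $n$,

$$W\le3\psi_t+2\psi_s(\ell+w^{s/t}).$$

Since $\ell\le D/A$, we obtain

$$\frac DW\ge c\min\Big\{\frac D{\psi_t},\ \frac A{\psi_s},\ \frac D{\psi_sw^{s/t}}\Big\}.$$

By the choice of $\alpha$ and $\beta$, each of the three terms grows like a positive power of $N$. In particular, $\psi_t\le D/64$ for large $n$. Now (A.10) proves the assertion, even with the tolerance $\eta=\psi_t$. □

### A.6 Proof of Theorem 3.2(i)

Let $\Pi_a$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are polynomials of degree less than $t$ on each dyadic interval of length $a$. We identify $\nu$ with its density and put

$$F_{a_1,a_2}=(\Pi_{a_1}\otimes\Pi_{a_2})\nu.$$

All these functions have uniform marginals.

**I. A local error bound.** Let $a\in\{s,t\}$, and suppose that $L_a(\gamma,x)=1$ with polynomial $p$. Let $R$ be a dyadic rectangle with sides $a_1,a_2\ge N^{-1/2}$, all of whose points are within distance $\varrho$ of $x$. We claim that, on $\Omega_n$,

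$$\sup_R|F_{a_1,a_2}-p|\le C\big(\varrho^a+(Na_1a_2)^{-1/2}\big).\tag{A.16}$$

We have $|p|\le B+1$ on $[0,1]^2$, and hence $|\nabla p|\le C$ there. Let $R'\subset R$ be a rectangle. By (A.2), $\tilde R'$ lies within distance $C\varrho$ of $x$, and the means of $p$ over $R'$ and $\tilde R'$ differ by at most $CN^{-1/2}$. With (A.3) this gives

$$\Big|\nu(R')-\int_{R'}p\Big|\le C|R|\big(\varrho^a+(N|R|)^{-1/2}\big).$$

For $y\in R$ we can write

$$F_{a_1,a_2}(y)-p(y)=|R|^{-1}\int_Rk_1(u)k_2(v)\,(\nu-p)(u,v)\,du\,dv.$$

Here $k_1,k_2$ are polynomials whose sup-norms and total variations on the sides of $R$ are at most $C$. Integration by parts in both variables gives (A.16).

**II. Scales.** With $\alpha_0,\beta_0$ as in section A.5, let $w,h,\rho$ be the largest powers of $2$ not exceeding $N^{-\alpha_0}$, $N^{-1/(2t+2)}$ and $N^{-\beta_0}$, respectively. Put $D=N^{-t\beta_0}$ and $\delta=\psi_s^{1/t}$. By (A.14), $N^{-1/2}\le w\le h\le\rho\le\delta$ for large $n$. Also,

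$$w^s\asymp(Nw^2)^{-1/2}\asymp\psi_s,\qquad h^t\asymp(Nh^2)^{-1/2}\asymp\psi_t,\qquad\rho^t\asymp(Nw\rho)^{-1/2}\asymp D.$$

By (A.15), the assumption $s\le t^2/(3t+1)$ means exactly that

$$D\le\delta\psi_s.\tag{A.17}$$

Write $F_{w,w}=F_{h,h}+E_1+E_2+E_3$, where

$$E_1=F_{w,h}-F_{h,h},\qquad E_2=F_{h,w}-F_{h,h},\qquad E_3=\big((\Pi_w-\Pi_h)\otimes(\Pi_w-\Pi_h)\big)\nu.$$

Let $\gamma\in\mathcal H_s$, and work on $\Omega_n$. By (A.16), $|F_{w,w}-\gamma|\le C\psi_s$ everywhere.

Call $x$ *smooth* if $L_t(\gamma,x)=1$. At a smooth point $x$, (A.16) gives $|F_{h,h}(x)-\gamma(x)|\le C\psi_t$. For a sufficiently large constant $\Lambda$ it also gives

$$|E_i(y)|\le\Lambda\psi_s\quad\text{for }\|y-x\|\le\delta,\ i=1,2,3.\tag{A.18}$$

If $I\times J$ is the dyadic $h\times\rho$ rectangle containing $x$, it further gives

$$\Big|\int_JE_1(u,v)\,dv\Big|=\Big|\int_J(F_{w,\rho}-F_{h,\rho})(u,v)\,dv\Big|\le\Lambda D\rho\quad\text{for all }u\in I.\tag{A.19}$$

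The equality holds because $\mathbf 1_J$ lies in the ranges of both $\Pi_h$ and $\Pi_\rho$. The analogue of (A.19) holds for $E_2$.

**III. The estimator.** Call a dyadic $h\times\rho$ rectangle $I\times J$ *quiet* if $|E_1|\le\Lambda\psi_s$ on it and the bound in (A.19) holds. This depends only on the ranks. We define $\check E_1$ separately on each strip $I\times[0,1]$, where $I$ is dyadic of length $h$.

- If $|E_1|\le\Lambda\psi_s$ on the whole strip, put $\check E_1=0$ there.
- Otherwise choose a point $y=(y_1,y_2)$ of the strip with $|E_1(y)|>\Lambda\psi_s$. Choose an interval $J_0\subset[0,1]$ of length $\delta$ that contains $y_2$. Let $J_1$ be the union of those $J$ for which $I\times J$ is quiet. Put

$$\check E_1(u,v)=E_1(u,v)\mathbf 1\{v\notin J_1\}+\frac{\mathbf 1\{v\in J_0\}}\delta\int_{J_1}E_1(u,v')\,dv'.$$

We have $\int_0^1E_1(u,v)\,dv=0$ for all $u$, and $\int_IE_1(u,v)\,du=0$ for all $v$. In both cases $\check E_1$ inherits these properties, so its marginals vanish. By (A.17), for every sample,

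$$|\check E_1-E_1|\le\Lambda\psi_s+\Lambda D/\delta\le2\Lambda\psi_s.$$

On $\Omega_n$, the function $\check E_1$ vanishes at every smooth point $x$. This is clear in the first case. In the second case, $x$ lies in a quiet rectangle by (A.18) and (A.19). Moreover $x\notin I\times J_0$, since otherwise $\|y-x\|\le\delta$, contradicting (A.18).

Define $\check E_2$ in the same way, with the coordinates exchanged. Let $\check E_3$ be zero on each dyadic square of side $h$ on which $|E_3|\le\Lambda\psi_s$, and equal to $E_3$ on the other squares. Inside each of these squares, $E_3$ integrates to zero along every horizontal and vertical line. So the marginals of $\check E_3$ vanish. By (A.18), on $\Omega_n$ it also vanishes at every smooth point.

Now put

$$\check\gamma=F_{h,h}+\check E_1+\check E_2+\check E_3.$$

This estimator has uniform marginals and always satisfies $|\check\gamma-F_{w,w}|\le5\Lambda\psi_s$. On $\Omega_n$ it equals $F_{h,h}$ at all smooth points. Hence $|\check\gamma-\gamma|\le C\psi_{s,t}$ everywhere on $\Omega_n$.

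Finally, $|\check\gamma|\le CN$ for every sample. So the complement of $\Omega_n$ contributes $O(N^{3/2}n^{-2})$ to the risk. □

## B References

J. Altschuler, J. Weed and P. Rigollet (2017). *Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration.* Adv. Neural Inf. Process. Syst. 30.

F. Autin, E. Le Pennec and K. Tribouley (2010). *Thresholding methods to estimate copula density.* J. Mult. Anal. 101, 200–222.

L. D. Brown and M. G. Low (1996). *A constrained risk inequality with applications to nonparametric functional estimation.* Ann. Statist. 24, 2524–2535.

T. T. Cai, M. G. Low and L. H. Zhao (2007). *Trade-offs between global and local risks in nonparametric function estimation.* Bernoulli 13, 1–19.

H. Carley and M. D. Taylor (2002). *A new proof of Sklar's theorem.* In: Distributions with Given Marginals and Statistical Modelling, Kluwer, 29–34.

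D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard (1995). *Wavelet shrinkage: asymptopia?* J. R. Statist. Soc. B 57, 301–369.

F. Gach, R. Nickl and V. Spokoiny (2013). *Spatially adaptive density estimation by localised Haar projections.* Ann. Inst. H. Poincaré Probab. Statist. 49, 900–914.

C. Genest, E. Masiello and K. Tribouley (2009). *Estimating copula densities through wavelets.* Insurance Math. Econom. 44, 170–181.

P. Hall and N. Neumeyer (2006). *Estimating a bivariate density when there are extra data on one or both components.* Biometrika 93, 439–450.

G. Kauermann, C. Schellhase and D. Ruppert (2013). *Flexible copula density estimation with penalized hierarchical B-splines.* Scand. J. Statist. 40, 685–705.

S. Kiwitt and N. Neumeyer (2008). *Nonparametric copula density estimation: testing for independence and other applications.* Preprint 2008-02, Universität Hamburg.

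O. V. Lepski (1990). *On a problem of adaptive estimation in Gaussian white noise.* Theory Probab. Appl. 35, 454–466.

O. V. Lepski, E. Mammen and V. G. Spokoiny (1997). *Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors.* Ann. Statist. 25, 929–947.

M. G. Low (1997). *On nonparametric confidence intervals.* Ann. Statist. 25, 2547–2554.

T. Nagler (2018). *kdecopula: an R package for the kernel estimation of bivariate copula densities.* J. Statist. Softw. 84(7).

Y. I. Ngounou Bakam and D. Pommeret (2020). *Nonparametric estimation of copulas and copula densities by orthogonal projections.* arXiv:2010.15351.

L. Qu and W. Yin (2012). *Copula density estimation by total variation penalized likelihood with linear equality constraints.* Comput. Statist. Data Anal. 56, 384–398.

C. Spiegelman and E. S. Park (2003). *Nearly nonparametric multivariate density estimates that incorporate marginal parametric density information.* Amer. Statist. 57, 183–188.
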